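# Lower Bounds of $2^{n^{1-o(1)}}$ on the Lengths of Split-Based Branch-and-Cut Proofs of a Single $N$-Cut

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of replacing one $N$-cut of Lovász and Schrijver by Gomory-Chvátal cuts, split cuts and branching. For every large $n$ we construct a polytope in $[0,1]^n$, defined by $O(n)$ inequalities with small integer coefficients, for which a single $N$-cut certifies that there are no 0-1 points. Every branch-and-cut proof of this fact which uses split cuts, $N_0$-cuts and branching on arbitrary split disjunctions has length at least $2^{n^{1-o(1)}}$. Dash asked how long a Gomory-Chvátal proof of one $N$-cut may have to be. The worst case therefore lies between $2^{n^{1-o(1)}}$ and an upper bound of $2^n n^{O(1)}$. In terms of the size $\sigma$ of a sparse encoding of the inequalities, our lower bound is $2^{\sigma^{1-o(1)}}$.

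**Key words.** Matrix cuts, Gomory-Chvátal cuts, split disjunctions, branch-and-cut proofs, proof complexity.

## 1 Introduction

Cutting planes for 0-1 programs are commonly obtained in two ways. One can argue by cases on the value of an integral linear form; this gives Gomory-Chvátal cuts, lift-and-project cuts and split cuts, as well as branching. One can also multiply inequalities by variables and cancel the quadratic terms; this gives the matrix cuts of Lovász and Schrijver (1991).

Dash (2002) proved an exponential lower bound for branch-and-cut proofs which branch on variables and use Gomory-Chvátal cuts, lift-and-project cuts and $N_0$-cuts. The $N_0$-cuts are the weakest matrix cuts, and he handled them by replacing each one by $n+2$ lift-and-project steps. The next class, the $N$-cuts, differs only in allowing the identity $x_ix_j=x_jx_i$. Three questions about his result arise:

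(i) Does an exponential lower bound hold when $N$-cuts, or the stronger $N_+$-cuts, are allowed?

(ii) How many steps of the other kinds are needed to replace one $N$-cut?

(iii) How large can the lower bound be as a function of the size of the program?

Sheshadri (2026a) answered the first question positively. Our subject is the second, and the examples we construct also bear on the third.

Let $f(n)$ be the worst-case length of a shortest Gomory-Chvátal proof of an $N$-cut for a polytope in $[0,1]^n$. Question 6.2 of Dash (2002) asks whether $f(n)$ is polynomially bounded. Hirsch and Kojevnikov (2006) gave a polynomial simulation of lift-and-project proofs with unary coefficients. Oliveira and Pudlák (2019) separated Lovász-Schrijver proofs from Gomory-Chvátal proofs superpolynomially, so $f(n)$ is not polynomially bounded.

A bound $f(n)\ge 2^{n^c}$, for a small constant $c>0$, can be obtained from the lifting theorem of Garg, Göös, Kamath and Sokolov (2020). Göös, Kamath, Robere and Sokolov (2019) used that theorem in a similar way to separate Gomory-Chvátal proofs from Nullstellensatz proofs. The theorem was sharpened by Lovett, Meka, Mertz, Pitassi and Zhang (2022) and by de Rezende and Vinyals (2025). All these versions replace each variable of a hard formula by a table with at least as many entries as the resolution width. Consequently they do not give $c>1/2$.

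We should explain why bounds with a nearly linear exponent in the dimension do not settle the matter. Such bounds are known for programs with exponentially many inequalities (Dadush and Tiwari 2020). They are also known for random formulas with a large polynomial number of clauses (Hrubeš and Pudlák 2017; Fleming, Pankratov, Pitassi and Robere 2022). However, an $N$-cut uses only $2n$ aggregated inequalities, one for each multiplier $x_j$ or $1-x_j$. A nearly linear exponent for $f(n)$ therefore requires an exponent which is nearly linear in the number of *inequalities*.

Earlier bounds are far from this. Dash's exponent, obtained by the interpolation method of Pudlák (1997), is roughly the eighth root of the number of inequalities. Interpolation was extended to split cuts by Dash (2010). Gläser and Pfetsch (2024) extended it to branching on arbitrary split disjunctions, with an exponent close to the twelfth root of the encoding length. These arguments rest on monotone circuit bounds, where the best exponents in the literature are about the square root of the number of inputs; see Sheshadri (2026b).

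In this paper we construct polytopes with $O(n)$ inequalities for which $0^Tx\le -1$ is an $N$-cut. We prove that every branch-and-cut proof of infeasibility with split cuts, $N_0$-cuts and branching on split disjunctions has length at least
$$2^{\,n/2^{O(\sqrt{\log n})}} .$$
No restriction is placed on the coefficients in the proof. We also show that $f(n)\le 2^n n^{O(1)}$, so that $\log\log f(n)\sim\log n$. Thus the identity $x_ix_j=x_jx_i$ raises the cost of replacing one matrix cut by lift-and-project steps from $n+2$ to $2^{n^{1-o(1)}}$. We do not prove a bound of the form $2^{\Omega(n)}$.

Section 2 defines the cuts. In Section 3 we convert branch-and-cut proofs into proofs in which each inference has two premises. Section 4 contains the main argument, a lower bound for such proofs which needs only tables of subpolynomial size. In Section 5 we construct the polytopes and derive the results above. Section 6 lists some questions. Logarithms are to base 2, and $[m]=\{1,\dots,m\}$.

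## 2 Split Cuts and Matrix Cuts

Let $Q_n=[0,1]^n$, and let $P\subseteq Q_n$ be defined by rational inequalities $\ell_i(x)\ge0$, which include the bounds $0\le x_j\le1$. We write $P_I$ for the convex hull of the 0-1 points in $P$. All cuts are rational, and we scale them to have integral data.

A *split disjunction* has the form "$a^Tx\le\beta-1$ or $a^Tx\ge\beta$", with $a$ and $\beta$ integral. An inequality is a *split cut* for $P$ if it holds on both of the parts of $P$ determined by some split disjunction (Cook, Kannan and Schrijver 1990). If the disjunction is "$x_j\le0$ or $x_j\ge1$", the inequality is a *lift-and-project cut*. If $a$ is integral and $a^Tx\le\gamma$ holds on $P$, then $a^Tx\le\lfloor\gamma\rfloor$ is a *Gomory-Chvátal cut*, or *G-C cut*. Every G-C cut is a split cut.

A linear inequality $\ell(x)\ge0$ is an *$N$-cut* for $P$ if there is a polynomial identity
$$\ell(x)=\sum_{i,j}\lambda_{ij}\,\ell_i(x)\,x_j+\sum_{i,j}\mu_{ij}\,\ell_i(x)(1-x_j)+\sum_j\nu_j(x_j^2-x_j) \tag{1}$$
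with all $\lambda_{ij},\mu_{ij}\ge0$. We regard an equation as two inequalities. The right-hand side of (1) may therefore contain the product of a defining equation with any affine function.

An $N$-cut is an *$N_0$-cut* if (1) holds without identifying $x_ix_j$ with $x_jx_i$. One obtains the *$N_+$-cuts* by also allowing squares of affine functions in (1). We need the following fact, which appears in the proof of Lemma 5.5 of Dash (2002).

**Lemma 2.1** *Every $N_0$-cut for $P$ is implied by at most $n+1$ lift-and-project cuts for $P$.*

## 3 Branch-and-Cut Proofs and Two-Premise Proofs

A *G-C proof* is a sequence of inequalities, each a G-C cut for the given system together with the earlier members of the sequence. Its length is the number of cuts.

By a *branch-and-cut proof of infeasibility* we mean a binary tree of linear systems with the given system at the root. At a node one may successively add split cuts and $N_0$-cuts, and then branch on any split disjunction. The final system at each leaf must have no real solution. The *length* is the number of cuts plus the number of branchings. This includes the L-M-G branch-and-cut proofs of Dash (2002). A proof without cuts is a *branching proof*.

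**Theorem 3.1** *(Dadush and Tiwari 2020). Suppose a compact convex set in the $\ell_1$-ball of radius $R\in\mathbb N$ in $\mathbb R^n$ has a branching proof with $s$ nodes. Then it has one with $O(ns)$ nodes in which the coefficients of the disjunctions have absolute value at most $(10nR)^{(n+2)^2}$.*

A *two-premise refutation* of a system $\mathcal A$ is a sequence of linear inequalities with real coefficients, called *lines*, which ends with $0^Tx\le-1$. Each line either belongs to $\mathcal A$ or is implied, on 0-1 points, by at most two earlier lines. These are the semantic cutting-plane refutations studied by Filmus, Hrubeš and Lauria (2016).

The next lemma combines two known ideas. One is to repeat the smaller subtree of a branching, as in Fleming et al. (2021) and Gläser and Pfetsch (2024). The other is the coefficient scaling of Eisenbrand and Schulz (2003).

**Lemma 3.2** *Suppose $\mathcal A$ has a branching proof with $s$ leaves, in which every disjunction has $\|a\|_\infty<2^b$ for an integer $b\ge1$. Then $\mathcal A$ has a two-premise refutation with at most $(2n+2)s^{c}$ lines, where $c=\log(6bn+1)$.*

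**Proof:** We begin with an observation. Let $g$ be an affine function with integral coefficients. Suppose $g\ge0$ has been derived, and $\mathcal A\cup\{g\le0\}$ has a refutation with $T$ lines. Then $g\ge1$ can be derived in $2T$ further lines.

To see this, replace each line $\ell\ge0$ by $\ell+Mg\ge0$, where $M>\max_{Q_n}|\ell|$. At a 0-1 point the new line is true if $g\ge1$, false if $g\le-1$, and equivalent to the old line if $g=0$. Hence all inferences remain valid. The new version of a member of $\mathcal A$ follows from that member and $g\ge0$. The new version of $g\le0$ follows from $g\ge0$. The last line is equivalent to $g\ge1$ on 0-1 points, so we may write $g\ge1$ in its place.

We now use induction on $s$. If $s=1$, a nonnegative combination of at most $n+1$ members of $\mathcal A$ is $0^Tx\le-1$, and $2n+2$ lines suffice.

Otherwise, write the first disjunction so that the subtrees for $a^Tx\le\beta-1$ and $a^Tx\ge\beta$ have $s_1$ and $s_2\le s_1$ leaves respectively. Let the corresponding refutations have $T_1$ and $T_2$ lines. After complementing variables we may assume $a\ge0$. If $\beta\le0$, the second refutation already refutes $\mathcal A$. So assume $\beta\ge1$, and for $0\le i\le b$ put
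$$a_i=\lfloor a/2^i\rfloor,\qquad \beta_i=\lceil\beta/2^i\rceil .$$
We derive
$$a_i^Tx\le\beta_i-1 \tag{2}$$
for $i=b,b-1,\dots,0$. For $i=b$ this is trivial, since $a_b=0$.

Each entry of $a_i-2a_{i+1}$ is 0 or 1, and $2\beta_{i+1}\le\beta_i+1$. Thus (2) for $i+1$ implies $a_i^Tx\le\beta_i-1+n$ on $Q_n$. Suppose we have derived $a_i^Tx\le D$ for an integer $D\ge\beta_i$, and put $g=D-a_i^Tx$. On $Q_n$, the inequality $g\le0$ implies $a^Tx\ge\beta$. So $\mathcal A\cup\{g\le0\}$ has a refutation with $T_2+1$ lines, and the observation yields $a_i^Tx\le D-1$ in at most $4T_2$ lines. After $n$ such steps we have (2).

We have now derived $a^Tx\le\beta-1$ in at most $1+b(1+4nT_2)\le6bnT_2$ lines. Appending the first refutation gives at most $T_1+6bnT_2$ lines. Since $s_1\ge s_2$,
$$(s_1+s_2)^c-s_1^c\ge(2^c-1)s_2^c=6bn\,s_2^c,$$
which completes the induction. □

**Proposition 3.3** *Let $n\ge2$. If a system defining a polytope in $Q_n$ has a branch-and-cut proof of infeasibility of length $\ell\ge1$, then it has a two-premise refutation with $(n\ell)^{O(\log n)}$ lines.*

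**Proof:** By Lemma 2.1, we may replace each $N_0$-cut by at most $n+1$ split cuts. Next replace each split cut $c^Tx\le d$ by a branching on "$c^Tx\le d$ or $c^Tx\ge d+1$". The second child is refuted by one more branching, on the disjunction that justifies the cut. If $c=0$, the cut is either redundant or its disjunction refutes the node directly.

The result is a branching proof with $O(n\ell)$ nodes. Apply Theorem 3.1 with $R=n$, and then Lemma 3.2 with $b=O(n^2\log n)$. □

## 4 Lifting and Two-Premise Proofs

We consider systems in which each bit $z_e$ of a simpler problem is read from $k$ tables at a common address, with up to $h$ of the tables allowed to disagree. Göös, Koroth, Mertz and Pitassi (2020) also divided the variables of a cutting-plane proof into more than two groups. Beame and Koroth (2023) describe obstacles to the usual lifting argument when a single small table is used.

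Let $m\ge2$ and $q,k,h,w\ge1$ be integers with $w\le m$, and let $U=[m]\times[q]$. Let $\mathcal A$ be a system in the variables $(p,y)$, where $y=(y^1,\dots,y^k)$ and each $y^j$ is indexed by $U$.

A *selector* is a vector $\xi\in[q]^m$; it *selects* the elements $(e,\xi_e)$ of $U$. We assume that a 0-1 vector $p(\xi)$ is given for each selector. For a 0-1 vector $y$, we say that $(\xi,y)$ *represents* $z\in\{0,1\}^m$ if, for every $e$,
$$y^j(e,\xi_e)=z_e\quad\text{for at least } k-h \text{ values of } j .$$

We also assume that certain partial 0-1 assignments to $z$ are designated as *safe*, with the following properties.

(A) *The empty assignment is safe, and every restriction of a safe assignment is safe.*

(B) *A safe assignment to fewer than $3w$ variables has a safe extension to any one further variable.*

(C) *For every safe $\rho$ and every inequality of $\mathcal A$, there is a $z\in\{0,1\}^m$ extending $\rho$ such that the inequality holds at $(p(\xi),y)$ whenever $(\xi,y)$ represents $z$.*

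Properties (A) and (B) come from the characterization of resolution width by Atserias and Dalmau (2008).

**Theorem 4.1** *Assume (A)-(C). Put $\varepsilon=(2^kmq)^{-1/h}$, and suppose that*
$$\varepsilon q\ge1400\,k\,2^k\log(mq). \tag{3}$$
*Then every two-premise refutation of $\mathcal A$ has more than $2^w$ lines.*

The proof occupies the rest of this section. A large set of tables can take arbitrary values on all but a few elements of a random subset of $U$. For each line we search for these exceptional elements by a procedure which does not know the selector in advance. It therefore meets few selected elements, and we fix these according to a safe assignment. The remaining exceptions are distributed among the $k$ tables so that at most $h$ occur at any address.

A set $Y\subseteq\{0,1\}^U$ *shatters* $S\subseteq U$ if every assignment to $S$ extends to a member of $Y$. Pajor (1985) showed that $Y$ shatters at least $|Y|$ sets. For nonempty $Y$ and $\Lambda\subseteq U$, let $d(\Lambda,Y)$ be the least size of a set $E$ such that $Y$ shatters $\Lambda\setminus E$. The next proof uses the inductive method of Talagrand (1995).

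**Lemma 4.2** *Let $\Lambda$ contain each element of $U$ independently with probability $1/3$. For every nonempty $Y\subseteq\{0,1\}^U$,*
$$\mathbb E\,2^{d(\Lambda,Y)}\le 2^{|U|}/|Y| .$$

**Proof:** By Pajor's result, it suffices to prove the following. If $\mathcal D$ is closed under taking subsets and contains a fraction $\alpha>0$ of the subsets of $U$, then $\mathbb E\,2^{\min_{S\in\mathcal D}|\Lambda\setminus S|}\le1/\alpha$.

We use induction on the size of the ground set, the empty case being trivial. Fix $u\in U$. Let $\mathcal D_0=\{S\in\mathcal D\mid u\notin S\}$ and $\mathcal D_1=\{S\setminus\{u\}\mid u\in S\in\mathcal D\}$. Denote their densities among the subsets of $U\setminus\{u\}$ by $\alpha_0$ and $\tau\alpha_0$. Then $0\le\tau\le1$ and $\alpha=\alpha_0(1+\tau)/2$.

If $u\notin\Lambda$ we use $\mathcal D_0$. If $u\in\Lambda$ we use either $\mathcal D_1$, or $\mathcal D_0$ at the cost of a factor 2. The expectation is therefore at most
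$$\frac1{\alpha_0}\Big(\frac23+\frac13\min\{1/\tau,\,2\}\Big).$$
For $\tau\le1/2$ the bracket equals $4/3\le2/(1+\tau)$. For $\tau\ge1/2$ it equals
$$1+\frac{1-\tau}{3\tau}\le1+\frac{1-\tau}{1+\tau}=\frac2{1+\tau}.$$
In both cases the expectation is at most $1/\alpha$. □

Suppose from now on that $\mathcal A$ has a two-premise refutation with $L\le2^w$ lines. Write line $t$ as
$$a_t^Tp+\sum_{j=1}^k b_{tj}^Ty^j\le c_t .$$

We first discard a few tables at each line, as is done in Garg, Göös, Kamath and Sokolov (2020). Call a partial assignment $\beta$ on $U$ *small* if it assigns at most $w$ elements. By (3) we have $k\le q$ and $mq\ge80$. So the number of triples $(t,j,\beta)$ with $\beta$ small is at most
$$k\,2^w(3mq)^w\le M:=(mq)^{3w}.$$
Put $\kappa=\lfloor2^{|U|}/(10M)\rfloor$. Condition (3) and $w\le m$ give $10M\le2^{|U|}$, so $\kappa\ge2^{|U|}/(20M)$.

Let $G_0^j=\{0,1\}^U$. Given $G_{t-1}^j$ and a small $\beta$, order the members of $G_{t-1}^j$ which extend $\beta$ by decreasing value of $b_{tj}^Ty^j$, breaking ties arbitrarily. Let $Y_{tj\beta}$ consist of the first $\kappa$ of them, or of all of them if there are fewer. Define
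$$G_t^j=G_{t-1}^j\setminus\bigcup_{\beta\text{ small}}Y_{tj\beta}.$$
For each $j$ we discard at most $(M/k)\kappa$ tables in total. Hence $|G_L^j|\ge(1-\frac1{10k})2^{|U|}$. Put $s=7w\log(mq)$.

**Lemma 4.3** *There is a set $\Lambda\subseteq U$ such that*

*(i) $\Lambda$ contains at least $q/6$ elements of $\{e\}\times[q]$ for every $e$;*

*(ii) $G_L^j$ shatters $\Lambda$ for every $j$;*

*(iii) $d(\Lambda,Y_{tj\beta})\le s$ whenever $|Y_{tj\beta}|=\kappa$.*

**Proof:** Choose $\Lambda$ as in Lemma 4.2. By the Chernoff bound and (3), condition (i) fails with probability at most $m\exp(-q/24)\le1/4$.

For each $j$, Lemma 4.2 gives
$$\Pr[d(\Lambda,G_L^j)\ge1]\le\mathbb E\,2^{d(\Lambda,G_L^j)}-1\le\frac1{9k}.$$
So (ii) fails with probability at most $1/9$.

By Lemma 4.2 and Markov's inequality, (iii) fails with probability at most $M\cdot20M\cdot2^{-s}\le1/4$. The three bounds sum to less than 1. □

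Fix such a $\Lambda$. A *state* for line $t$ consists of a set $R\subseteq\Lambda$ and partial assignments $\beta^1,\dots,\beta^k$ on $\Lambda\setminus R$. For $E\subseteq R$ define
$$v_j(E)=\min_{\gamma\in\{0,1\}^{R\setminus E}}\ \max\{\,b_{tj}^Ty^j\mid y^j\in G_{t-1}^j,\ y^j\text{ extends }\beta^j\text{ and }\gamma\,\}, \tag{4}$$
where $\max\emptyset=-\infty$.

A *plan* is a tuple $(E_1,\dots,E_k)$ of subsets of $R$ such that no element lies in more than $h$ of them. Its value is $\sum_jv_j(E_j)$. The *value* $\Theta$ of the state is the largest value of a plan, possibly $-\infty$.

**Lemma 4.4** *For every state there are nonnegative weights $\omega$ on $R$, of total at most 1, such that*
$$\omega(E)\ge\varepsilon\quad\text{for every }E\subseteq R\text{ with }\sum_jv_j(E)>\Theta .$$

**Proof:** Let $\mathcal E$ be the family of these sets $E$. If $\mathcal E$ is empty, take $\omega=0$. Otherwise $R\ne\emptyset$, because $(\emptyset,\dots,\emptyset)$ is a plan and so $\emptyset\notin\mathcal E$.

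Suppose no such weights exist. By the minimax theorem, there is a distribution on $\mathcal E$ under which each element of $R$ belongs to the random set with probability less than $\varepsilon$. Draw $F_1,\dots,F_k$ independently from it. The probability that some element lies in more than $h$ of these sets is at most $mq\,2^k\varepsilon^{h+1}=\varepsilon<1$. Fix an outcome for which this does not happen.

Each of the $k$ cyclic shifts of $(F_1,\dots,F_k)$ is then a plan. The average of their values is $\frac1k\sum_i\sum_jv_j(F_i)>\Theta$, a contradiction. □

Fix one such $\omega$ for each line and each state. The *search for line $t$* starts with $R=\Lambda$, with every $\beta^j$ empty, and with a *credit* of 0 on each element. It runs for
$$r=\lfloor2ks/\varepsilon\rfloor+1\le21\,kw\log(mq)/\varepsilon$$
rounds, each consisting of two steps.

1. Add $\omega(u)$ to the credit of each $u\in R$, using the weights of the current state.

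2. In a fixed order, *open* each $u\in R$ whose credit is at least 1. This removes $u$ from $R$ and obtains a *reply*. The reply is either "skip", or a pair $(\zeta,K)$ with $\zeta\in\{0,1\}$ and $K\subseteq[k]$. In the second case set $\beta^j(u)=\zeta$ for all $j\in K$.

At most $r$ elements are opened, and no credit exceeds 2. A run of the search is determined by $t$ and the sequence of replies. We say that a run *follows* a selector $\xi$ if the reply is a pair exactly when the opened element is selected by $\xi$.

The counting in the next lemma is in the spirit of the proof of the switching lemma in Razborov (1995).

**Lemma 4.5** *There is a selector $\xi$, selecting only elements of $\Lambda$, such that every run which follows $\xi$, for any line, receives fewer than $w$ pairs as replies.*

**Proof:** Independently for each $e$, choose $\xi_e$ uniformly subject to $(e,\xi_e)\in\Lambda$.

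Consider the part of a run up to its $w$-th pair. It is determined by $t$, the positions of the $w$ pairs among the replies, and the pairs themselves. There are at most $L\binom rw2^{(k+1)w}$ possibilities.

Each possibility determines $w$ distinct elements, all of which must be selected if the run is to follow $\xi$. By Lemma 4.3(i), this has probability at most $(6/q)^w$. Using $\binom rw\le(2.72\,r/w)^w$ and (3), the total probability is at most
$$\Big(\frac{24\cdot2.72\cdot2^k\,r}{wq}\Big)^w\le\Big(\frac{1371\,k\,2^k\log(mq)}{\varepsilon q}\Big)^w<1 .$$
□

**Lemma 4.6** *Suppose a run for line $t$ ends with small assignments $\beta^1,\dots,\beta^k$. Suppose also that $y^j\in G_t^j$ extends $\beta^j$ for each $j$. Then at the start of some round the state has value at least $\sum_jb_{tj}^Ty^j$.*

**Proof:** Put $Y_j=Y_{tj\beta^j}$. The table $y^j$ extends $\beta^j$ and was not discarded at line $t$. Hence $|Y_j|=\kappa$, and $b_{tj}^T\bar y\ge b_{tj}^Ty^j$ for all $\bar y\in Y_j$. By Lemma 4.3(iii), there is a set $E^*$ with $|E^*|\le ks$ such that every $Y_j$ shatters $\Lambda\setminus E^*$.

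Consider the state at the start of any round. Every member of $Y_j$ lies in $G_{t-1}^j$ and extends the current $j$-th assignment, since it extends the final one. Also $Y_j$ shatters $R\setminus E^*$. Therefore
$$v_j(E^*\cap R)\ge b_{tj}^Ty^j\qquad(j=1,\dots,k).$$

If the lemma were false, Lemma 4.4 would give $\omega(E^*\cap R)\ge\varepsilon$ in every round. The total credit of $E^*$ would then be at least $\varepsilon r>2ks$. This is impossible, as no credit exceeds 2. □

**Proof of Theorem 4.1:** Fix $\xi$ as in Lemma 4.5. Call line $t$ *exposed* if there are a safe assignment $\rho$ to at most $w$ variables, and sets $K_1,\dots,K_m\subseteq[k]$ of size at least $k-h$, with the following property. For every $z\in\{0,1\}^m$ extending $\rho$, there is a $y\in\prod_jG_{t-1}^j$ such that $(p(\xi),y)$ violates line $t$ and
$$y^j(e,\xi_e)=z_e\qquad(e\in[m],\ j\in K_e). \tag{5}$$

By Lemma 4.3(ii), the last line is exposed, with $\rho$ empty and every $K_e=[k]$. Let $t$ be the first exposed line, with witnesses $\rho$ and $(K_e)$. By (C), it does not belong to $\mathcal A$. Since it is violated by a 0-1 point, it has at least one premise. So it is implied on 0-1 points by earlier lines $t'$ and $t''$, possibly equal.

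Run the searches for $t'$ and $t''$ in turn, both following $\xi$. Maintain a safe assignment $\rho^*$, initially equal to $\rho$. When a selected element $(e,\xi_e)$ is opened, extend $\rho^*$ safely to $z_e$ if necessary, and reply $(\rho^*(e),K_e)$. By Lemma 4.5, each run opens fewer than $w$ selected elements. Hence (B) always applies.

Extend the final $\rho^*$ arbitrarily to some $z$, and take $y$ as in (5). The point $(p(\xi),y)$ violates one of the two premises, say line $t'$. We have $y^j\in G_{t-1}^j\subseteq G_{t'}^j$. By (5), $y^j$ extends the final assignment $\beta^j$ of the run for $t'$, and this assignment is small. Lemma 4.6 therefore gives a state of that run, and a plan $(E_1,\dots,E_k)$ for that state, with
$$\sum_jv_j(E_j)\ \ge\ \sum_jb_{t'j}^Ty^j\ >\ c_{t'}-a_{t'}^Tp(\xi). \tag{6}$$

Let $R$ be the set of unopened elements in this state, and let $I=\{e\mid(e,\xi_e)\notin R\}$. Then $|I|<w$, and by (A) the restriction $\rho'$ of $\rho^*$ to $I$ is safe. Put
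$$K'_e=K_e\ \ (e\in I),\qquad K'_e=\{j\mid(e,\xi_e)\notin E_j\}\ \ (e\notin I).$$
All these sets have size at least $k-h$.

Let $z'$ extend $\rho'$. For each $j$, choose an assignment $\gamma$ on $R\setminus E_j$ which gives the value $z'_e$ to each selected element $(e,\xi_e)$ of this set. By (6), $v_j(E_j)$ is finite. So (4) provides a table $\bar y^j\in G_{t'-1}^j$ which extends both $\gamma$ and the $j$-th assignment of the state, and satisfies $b_{t'j}^T\bar y^j\ge v_j(E_j)$.

Then $\bar y$ satisfies (5) for $z'$ and $(K'_e)$. By (6), $(p(\xi),\bar y)$ violates line $t'$. Thus $t'$ is exposed, contrary to the choice of $t$. □

## 5 Bounds for a Single $N$-Cut

We start from the fact that a graph cannot be oriented so that every node has more outgoing than incoming edges. Composing an inconsistent linear system with addresses, so as to keep a short algebraic refutation, is an idea used by Göös, Kamath, Robere and Sokolov (2019).

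Let $\Delta=102$. Lubotzky, Phillips and Sarnak (1988) construct an infinite family of $\Delta$-regular graphs whose second largest adjacency eigenvalue satisfies $\lambda_2\le2\sqrt{101}<\Delta/4$. The ratios of consecutive orders in this family are bounded.

Take a large graph from the family, with node set $V$ and edges $1,\dots,m$. Write $\delta(S)$ for the set of edges with exactly one end in $S$. The standard bound $|\delta(S)|\ge(\Delta-\lambda_2)|S|(1-|S|/|V|)$ (see Hoory, Linial and Wigderson 2006) gives
$$|\delta(S)|\ge\tfrac9{16}\Delta|S|\qquad\text{for }|S|\le|V|/4 . \tag{7}$$

For each edge $e$, put $\chi_{ve}=1$ at one end $v$ and $\chi_{ve}=-1$ at the other. A vector $z\in\{0,1\}^m$ directs $e$ away from $v$ if $\chi_{ve}(2z_e-1)=1$. We say that $z$ *satisfies* $v$ if
$$\sum_{e\in\delta(v)}\chi_{ve}(2z_e-1)\ge1 .$$

Let $w=\lfloor|V|/24\rfloor$. Call an assignment $\rho$ to at most $3w$ variables *safe* if, for every $S\subseteq V$ with $|S|\le6w$, some extension of $\rho$ satisfies all nodes of $S$. The next lemma is the usual expansion argument of Ben-Sasson and Wigderson (2001).

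**Lemma 5.1** *The safe assignments have properties (A) and (B).*

**Proof:** Let $\rho$ be an unsafe assignment to $|\rho|\le3w$ variables, and let $S$ be a minimal set witnessing this. Then $S\neq\emptyset$.

Suppose some $v\in S$ meets more than $\Delta/2$ edges of $\delta(S)$ which $\rho$ leaves unassigned. Take an extension of $\rho$ satisfying $S\setminus\{v\}$, and direct these edges away from $v$. This satisfies all of $S$, a contradiction. Hence $|\delta(S)|\le\Delta|S|/2+|\rho|$, and (7) gives $|S|\le|\rho|$.

It follows that the empty assignment is safe. Closure under restriction is immediate from the definition.

For (B), suppose $|\rho|<3w$ and both extensions of $\rho$ to $z_e$ are unsafe. Each has a witness of size at most $3w$. The union of the two witnesses shows that $\rho$ is unsafe. □

Now set
$$h=\lceil\sqrt{\log m}\,\rceil,\qquad k=3\Delta h,\qquad q=2^{(3\Delta+2)h}. \tag{8}$$
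We use the variables $y^j(e,i)$ of Section 4, and abbreviate
$$T_{ei}=\sum_{j=1}^k\big(2y^j(e,i)-1\big).$$
For each node $v$ and each $\alpha\in[q]^{\delta(v)}$ there is a variable $p_{v\alpha}$, indicating that the edges at $v$ have addresses $\alpha$. Write $\pi_{vei}=\sum_{\alpha:\,\alpha_e=i}p_{v\alpha}$. The system $\mathcal J$ consists of the bounds 0 and 1 on all variables, together with
$$\sum_\alpha p_{v\alpha}=1\qquad(v\in V), \tag{9}$$
$$\pi_{uei}=\pi_{vei}\qquad(e=uv,\ i\in[q]), \tag{10}$$
$$\sum_{e\in\delta(v)}\chi_{ve}T_{e\alpha_e}-1+(\Delta k+1)(1-p_{v\alpha})\ge0\qquad(v\in V,\ \alpha\in[q]^{\delta(v)}). \tag{11}$$

**Lemma 5.2** *The inequality $0^Tx\le-1$ is an $N$-cut for $\mathcal J$.*

**Proof:** Multiply the left-hand side of (11) by $p_{v\alpha}$, add $(\Delta k+1)(p_{v\alpha}^2-p_{v\alpha})$, and sum over $v$ and $\alpha$. Writing each edge as $e=uv$ with $\chi_{ue}=1$, we obtain
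$$\sum_{e=uv}\sum_{i=1}^qT_{ei}\,(\pi_{uei}-\pi_{vei})-\sum_{v,\alpha}p_{v\alpha}.$$
Cancel the first sum by adding the products of the equations (10) with the affine functions $-T_{ei}$. This step uses the commutativity of the variables. Then add $\sum_\alpha p_{v\alpha}-1$ for each $v$, as (9) permits. The result is the constant $-|V|$, expressed in the form (1). Divide by $|V|$. □

**Lemma 5.3** *For large $m$, every two-premise refutation of $\mathcal J$ has more than $2^w$ lines. This remains true if variables which occur only in their bounds are added.*

**Proof:** Let $p(\xi)_{v\alpha}=1$ exactly when $\alpha$ is the restriction of $\xi$ to $\delta(v)$. Treat any added variables as part of $p$, with value 0.

We check (C). The bounds and the equations (9) and (10) hold at every 0-1 point $(p(\xi),y)$. Consider (11) for some $v$ and $\alpha$, and let $\rho$ be safe. Choose an extension $z$ of $\rho$ which satisfies $v$, and suppose $(\xi,y)$ represents $z$.

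If $p(\xi)_{v\alpha}=0$, then (11) holds because $|T_{ei}|\le k$. Otherwise $\alpha_e=\xi_e$ for $e\in\delta(v)$, and $|T_{e\xi_e}-k(2z_e-1)|\le2h$. Hence
$$\sum_{e\in\delta(v)}\chi_{ve}T_{e\alpha_e}\ge k-2\Delta h\ge1,$$
and (11) holds again.

It remains to check (3). Since $\log m\le h^2$, the choices (8) give $\log(1/\varepsilon)\le h+O(1)$. Therefore $\log(\varepsilon q)\ge k+h-O(1)$. The logarithm of the right-hand side of (3) is $k+O(\log h)$. So (3) holds for large $m$, and Theorem 4.1 applies. □

We can now prove the main result.

**Theorem 5.4** *There is a constant $C$ with the following property. For every sufficiently large $n$ there is an explicit system $\mathcal J_n$, defining a polytope in $Q_n$, such that*

*(i) $\mathcal J_n$ has $O(n)$ inequalities and $O(n\sqrt{\log n})$ nonzero coefficients, all integers of absolute value $O(\sqrt{\log n})$;*

*(ii) $0^Tx\le-1$ is an $N$-cut for $\mathcal J_n$;*

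*(iii) every branch-and-cut proof of infeasibility of $\mathcal J_n$ which uses split cuts, $N_0$-cuts and branching on split disjunctions has length at least*
$$2^{\,n/2^{C\sqrt{\log n}}} .$$

**Proof:** The system $\mathcal J$ has $|V|q^\Delta+mqk=m\,2^{O(\sqrt{\log m})}$ variables. Take the largest graph in the family for which this number is at most $n$. Add variables which occur only in their bounds, so as to reach dimension $n$, and call the result $\mathcal J_n$. Consecutive orders have bounded ratio, so $n\le m\,2^{O(\sqrt{\log m})}$. Hence $w\ge n/2^{O(\sqrt{\log n})}$.

There are $O(n)$ inequalities. Each variable $p_{v\alpha}$ occurs in $\Delta+1$ equations. Each inequality (11) has $\Delta k+1$ variables and integral data of absolute value $O(k)$. This proves (i), and Lemma 5.2 gives (ii).

If there is a proof of length $\ell$ as in (iii), then Proposition 3.3 and Lemma 5.3 give $(n\ell)^{O(\log n)}>2^w$. Thus $\log\ell\ge\Omega(w/\log n)-\log n$, which proves (iii) for a suitable $C$. □

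**Corollary 5.5** *Let $\sigma$ be the number of bits needed to list the nonzero coefficients of $\mathcal J_n$ and their positions. Every proof as in Theorem 5.4(iii) has length at least $2^{\sigma^{1-o(1)}}$.*

This follows from $\sigma=O(n\log^{3/2}n)$. The power of $\sigma$ cannot exceed 1, because complete enumeration refutes any infeasible 0-1 program with fewer than $2^n$ branchings.

We return to Dash's function $f(n)$, and to its analogue $f_+(n)$ for $N_+$-cuts.

**Theorem 5.6** *For all sufficiently large $n$,*
$$2^{\,n/2^{C\sqrt{\log n}}}\ \le\ f(n)\ \le\ f_+(n)\ \le\ 2^n\,n^{O(1)} .$$

**Proof:** The first inequality follows from Theorem 5.4, and the second from the definitions. For the third, we show that every integral inequality valid for $P_I$ has a G-C proof of length $2^nn^{O(1)}$.

We use two known facts. First, a polytope in $Q_n$ without 0-1 points has a G-C proof of $0^Tx\le-1$ of length at most $2^{n+1}$ (Chvátal 1973; see Dash 2002, Proposition 4.5). Second, for every G-C cut for a nonempty face $F$ of a rational polytope, there is a G-C cut for the polytope which has the same intersection with $F$ (Cook, Cunningham, Pulleyblank and Schrijver 1998, Lemma 6.33).

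These facts have the following consequence. Suppose an integral inequality $c^Tx\le D$ holds on the current polytope, and the face $c^Tx=D$ contains no 0-1 point. Then at most $2^{n+1}$ G-C cuts make this face empty, and one more gives $c^Tx\le D-1$.

If $P_I=\emptyset$, the first fact suffices. Otherwise $P_I$, being a 0-1 polytope, is described by integral inequalities whose coefficients have $n^{O(1)}$ bits. Every valid inequality is implied by at most $n+1$ of them, so it is enough to derive one of these.

After complementing variables, write it as $a^Tx\le\beta-1$ with $a\ge0$. Then $\beta\ge1$. Derive the inequalities (2) in turn, as in Lemma 3.2. For $D\ge\beta_i$, the face $a_i^Tx=D$ of the current polytope contains no 0-1 point, since such a point would satisfy $a^Tx\ge\beta$. So each of the $n^{O(1)}$ steps which lower $D$ costs at most $2^{n+1}+1$ cuts. The other steps are nonnegative combinations of known inequalities. □

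## 6 Some Open Questions

The factor $2^{O(\sqrt{\log n})}$ lost in the exponent comes from two competing requirements. Lemma 4.4 needs $1/\varepsilon\ge m^{1/h}$, while Lemma 4.5 needs $q$ to exceed the number $2^{k+1}$ of possible pairs in a reply. Our argument does not remove this loss.

**Question 6.1** *What is $\limsup_{n\to\infty}(\log f(n))/n$? In particular, can one $N$-cut require $2^{(1-o(1))n}$ G-C cuts?*

Theorem 5.6 places $f$ and $f_+$ in the same range, but does not compare them more closely.

**Question 6.2** *Is $f_+(n)\le n^{O(1)}f(n)$?*
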